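# A Multiscale Auxiliary Problem Principle with a Multiplier-Free $O(1/n)$ Convergence Rate and Its Application to Multi-Area Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ergodic $O(1/n)$ bound for the auxiliary problem principle depends on a penalty parameter, and it gives an $O(1/n)$ constraint violation only when a Lagrange multiplier exists. We remove both dependences by changing the rule that selects the penalty, the proximal center and the averaging weights. Each iteration still solves the same two quadratically penalized subproblems in parallel. We assume that these are solvable and that a bound $D$ is known on the distance to a solution, measured in the coupling variables. If the dual function is finite at some point, then for a run of $n$ iterations, with $n$ large and fixed in advance, the constraint violation is at most $(1+o(1))D/n$ and the cost exceeds the optimum by at most $O(2^{-n})$. If the cost ranges over at most a known amount $\Delta$, then cost excess $\delta$ and violation $2\varepsilon$ are reached in $O\big(D/\varepsilon+\log^2\log(4+\Delta/\delta)\big)$ iterations. The term $D/\varepsilon$ has the optimal order for deterministic proximal methods in high dimension.

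**Keywords:** auxiliary problem principle; variational inequality; convergence rate; Lagrange multiplier; adaptive penalty

## 1. Introduction

Cohen's auxiliary problem principle (APP) [1] is a standard way of decomposing power system computations by area [2]. The underlying model is

$$\min\{f(x_1)+g(x_2)\mid Ax_1+Bx_2=b,\ x_1\in\Omega_1,\ x_2\in\Omega_2\},\tag{1}$$

where $f$ and $g$ are finite convex functions, $\Omega_1$ and $\Omega_2$ are nonempty closed convex sets, and $b\in\mathbb R^r$. No rank condition is imposed on $A$ or $B$. With parameters $c>0$ and $\beta>2c$, the APP iteration reads

$$x_1^{k+1}\in\arg\min_{x_1\in\Omega_1}\Big\{f(x_1)+\tfrac\beta2\|Ax_1-Ax_1^k\|^2+\langle c(Ax_1^k+Bx_2^k-b)-\lambda^k,Ax_1\rangle\Big\},\tag{2}$$

$$x_2^{k+1}\in\arg\min_{x_2\in\Omega_2}\Big\{g(x_2)+\tfrac\beta2\|Bx_2-Bx_2^k\|^2+\langle c(Ax_1^k+Bx_2^k-b)-\lambda^k,Bx_2\rangle\Big\},\tag{3}$$

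$$\lambda^{k+1}=\lambda^k-c(Ax_1^{k+1}+Bx_2^{k+1}-b).\tag{4}$$

In 2016, Ren and Chen [3] proved that this scheme has an ergodic $O(1/n)$ rate, using the variational inequality technique of He and Yuan [4]. Related work has improved such results in several respects. Davis and Yin [5] analyzed relaxed splitting schemes, for which Peaceman–Rachford relaxation halves the ergodic constant. In 2017, Deng et al. [6] obtained a nonergodic residual estimate for Jacobian splitting. In 2019, Li and Lin [7] reached a nonergodic $O(1/n)$ rate by acceleration. In 2020, He, Ma and Yuan [8] found the smallest admissible proximal coefficient. All these estimates depend on the size of a multiplier relative to the penalty. Self-adaptive penalties [9] and, in 2026, online scaling [10] address the resulting tuning problem, but we know of no multiplier-free $O(1/n)$ bound for them.

Multipliers can be avoided by level-set and related sequential methods [11–13]. These solve a sequence of auxiliary problems, and the length of the sequence enters the complexity as a logarithmic factor. For a different tuning problem, Carmon and Hinder [14] reduced such a factor to a double logarithm by bisecting the step size.

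Our aim is to remove the multiplicative factor altogether. We construct a multiscale APP in which the search for the penalty costs only an additive, doubly logarithmic term. It combines three known ideas:

- projection onto a half-space produced by a proximal step [15,16];
- exponential weights [17];
- serving a geometric grid of step sizes with one oracle call at a tilted average, as in MetaGrad [18].

The new ingredients are the choice of the penalty as a soft median of the grid and the progress estimate of Lemma 4. To our knowledge, the resulting bounds are new.

We use the variational inequality (VI) framework of [3]. Put $u=(x_1,x_2)$, $w=(u,\lambda)$, $\theta(u)=f(x_1)+g(x_2)$, $\Omega=\Omega_1\times\Omega_2$ and $W=\Omega\times\mathbb R^r$. Fix a reference point $u^0$, let $s^0=Ax_1^0-Bx_2^0$, and define

$$e(u)=Ax_1+Bx_2-b,\qquad s(u)=Ax_1-Bx_2-s^0.\tag{5}$$

With $F(w)=(-A^T\lambda,-B^T\lambda,e(u))$, the VI gap of $\tilde w$ at a test point $w$ is

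$$\mathcal G(\tilde w,w)=\theta(\tilde u)-\theta(u)+(\tilde w-w)^TF(w)=\theta(\tilde u)-\theta(u)-\langle\lambda,e(\tilde u)\rangle+\langle\tilde\lambda,e(u)\rangle.\tag{6}$$

It is convex in $\tilde w$. For the average $\tilde w$ of $n$ iterates of (2)–(4) started at $(u^0,0)$, Lemma 6 of [3] states that

$$\mathcal G(\tilde w,w)\le\frac{c\|s(u)\|^2+\|\lambda\|^2/c+(\beta-2c)\big(\|A(x_1-x_1^0)\|^2+\|B(x_2-x_2^0)\|^2\big)}{2n}.\tag{7}$$

When $\|s(u)\|=D$, the right side is at least $D\|\lambda\|/n$, and a given $c$ approaches this value for only one size of $\lambda$. Theorem 1 and Corollary 1 below produce a single point satisfying

$$\mathcal G(\tilde w,w)\le(1+o(1))\,\frac{D\,(\|\lambda\|+2^{-n})}{n}\qquad\text{whenever } w\in W,\ \|s(u)\|\le D,\ \|\lambda\|\le2^n.\tag{8}$$

This uniformity in $\lambda$ is what makes multipliers unnecessary. Suppose we know only that a solution has $\|s(u)\|\le D$ and that $\theta$ ranges over at most $\Delta$ on $\Omega$. Even with $\beta\downarrow2c$ and $c$ tuned, (7) then needs on the order of $(D/\varepsilon)\sqrt{1+\Delta/\delta}$ iterations to guarantee cost excess $\delta$ and violation $O(\varepsilon)$. Theorem 2 needs $O\big(D/\varepsilon+\log^2\log(4+\Delta/\delta)\big)$.

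## 2. The Convergence Analysis of the Multiscale APP

This section defines the scheme and establishes its one-step estimates. We assume that the subproblems (13) and (14) have minimizers, which is automatic if $\Omega$ is compact. We do not assume that the VI has a solution.

Choose a radius $D>0$, a tolerance $\varepsilon>0$, a lowest scale $\rho_1>0$, a ratio $q>1$ and an integer $K\ge2$. Define

$$\rho_j=q^{j-1}\rho_1,\quad c_j=\frac{\rho_j}{D}\quad(1\le j\le K),\qquad m=\frac D\varepsilon,\quad L=\ln K,\quad T=2+\sqrt{5m}.\tag{9}$$

The weight parameter $\eta$ and the number $n$ of iterations are chosen to satisfy

$$\eta=\frac1{2D^2}\sqrt{\frac{mL}{T}},\qquad n\ge\big(\sqrt m+\sqrt{TL}\big)^2.\tag{10}$$

Let $\mathcal B=\{(z,y)\in\mathbb R^r\times\mathbb R^r:\|z\|\le D,\ \|y\|\le D\}$, and let $\Pi$ be the Euclidean projection onto $\mathcal B$. Each scale $j$ keeps a point $p_j=(z_j,y_j)\in\mathcal B$ and a score $P_j\ge0$, all initially zero. For $k=0,\dots,n-1$ we perform the following steps. The superscript $k$ is omitted where no confusion can arise.

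**Step 1 (penalty and center).** Set $\pi_j=\exp(-\eta P_j)/\sum_i\exp(-\eta P_i)$. Find $c>0$ such that

$$\sum_j\pi_j\mu_j=\frac12,\qquad\text{where }\mu_j=\frac{c}{c+c_j}.\tag{11}$$

The sum increases continuously and strictly from $0$ to $1$, so $c$ exists and is unique. Put

$$z=2\sum_j\pi_j\mu_jz_j,\qquad y=2\sum_j\pi_j(1-\mu_j)y_j.\tag{12}$$

By (11), both sums are convex combinations, so $(z,y)\in\mathcal B$.

**Step 2 (auxiliary problems).** Compute, with the two minimizations in parallel,

$$x_1^{k+1}\in\arg\min_{x_1\in\Omega_1}\Big\{f(x_1)-\langle cy,Ax_1\rangle+c\big\|Ax_1-\tfrac12(b+s^0+z)\big\|^2\Big\},\tag{13}$$

$$x_2^{k+1}\in\arg\min_{x_2\in\Omega_2}\Big\{g(x_2)-\langle cy,Bx_2\rangle+c\big\|Bx_2-\tfrac12(b-s^0-z)\big\|^2\Big\},\tag{14}$$

$$\lambda^{k+1}=cy-c\,e(u^{k+1}).\tag{15}$$

**Step 3 (update of all scales).** Write $d=s(u^{k+1})-z$, $e=e(u^{k+1})$ and $\sigma=(\|d\|^2+\|e\|^2)^{1/2}$. If $\sigma=0$, stop and return $w^{k+1}$. Otherwise, for each $j$, define

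$$a_j=\big(\mu_jd,\ -(1-\mu_j)e\big)\neq0,\tag{16}$$

$$\nu_j=\mu_j\big(\sigma^2+\langle d,z-z_j\rangle-\langle e,y\rangle\big)+(1-\mu_j)\big(\varepsilon D+\langle e,y_j\rangle\big),\tag{17}$$

and, with $\alpha_j=\max\{\nu_j,0\}/\|a_j\|^2$,

$$p_j^{k+1}=\Pi(p_j^k+\alpha_ja_j),\qquad P_j^{k+1}=P_j^k+\alpha_j^2\|a_j\|^2,\qquad\omega_j^k=\frac{\alpha_j}{c+c_j}.\tag{18}$$

The numbers $\omega_j^k$ are averaging weights, from which the output is formed in Section 3.

For $z=s(u^k)$ and $cy=\lambda^k$, Step 2 is exactly (2)–(4) with $\beta=2c$. Each block therefore solves one ordinary APP subproblem per iteration, whatever the value of $K$. Steps 1 and 3 take $O(Kr)$ arithmetic operations and the solution of one monotone scalar equation. They use no values of $f$ or $g$.

**Lemma 1.** *For every $w\in W$,*

$$\mathcal G(w^{k+1},w)\le\langle cy-\lambda,e\rangle+c\langle d,s(u)-z\rangle-c\sigma^2.\tag{19}$$

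*In particular, if $\sigma=0$, then $e(u^{k+1})=0$ and $\mathcal G(w^{k+1},w)\le0$ for all $w\in W$.*

**Proof of Lemma 1.** The vectors inside the norms in (13) and (14) are $\frac12\big(e(u)\pm(s(u)-z)\big)$. Hence $u^{k+1}$ minimizes

$$\theta(u)-\langle cy,e(u)\rangle+\tfrac c2\|e(u)\|^2+\tfrac c2\|s(u)-z\|^2$$

over $\Omega$. In view of (15), the optimality condition is

$$\theta(u^{k+1})-\theta(u)\le\langle\lambda^{k+1},e-e(u)\rangle+c\langle d,s(u)-s(u^{k+1})\rangle\qquad\forall u\in\Omega.$$

Substitution in (6) gives

$$\mathcal G(w^{k+1},w)\le\langle\lambda^{k+1}-\lambda,e\rangle+c\langle d,s(u)-s(u^{k+1})\rangle.$$

Now use $\lambda^{k+1}=cy-ce$ and $s(u^{k+1})=z+d$. □

In the remaining lemmas we assume that the scheme does not stop early. The next one shows that an iteration made with the penalty $c$ gives a valid estimate at every scale $c_j$.

**Lemma 2.** *Let $w\in W$ satisfy $\|s(u)\|\le D$ and $\|\lambda\|\le\rho_j$, and put $v=(s(u),\lambda/c_j)$. Then*

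$$2\omega_j^k\big(\mathcal G(w^{k+1},w)-\varepsilon\rho_j\big)\le\|p_j^k-v\|^2-\|p_j^{k+1}-v\|^2-(P_j^{k+1}-P_j^k).\tag{20}$$

**Proof of Lemma 2.** Subtract $\varepsilon\rho_j=\varepsilon c_jD$ from (19) and divide by $c+c_j$. This gives

$$\frac{\mathcal G(w^{k+1},w)-\varepsilon\rho_j}{c+c_j}\le\mu_j\big(\langle y,e\rangle+\langle d,s(u)-z\rangle-\sigma^2\big)-(1-\mu_j)\big(\langle\lambda/c_j,e\rangle+\varepsilon D\big).$$

By (16) and (17), the right side equals $\langle a_j,v-p_j^k\rangle-\nu_j$. Since $v\in\mathcal B$, we also have

$$\|p_j^{k+1}-v\|^2\le\|p_j^k-v\|^2-2\alpha_j\langle a_j,v-p_j^k\rangle+\alpha_j^2\|a_j\|^2.$$

Multiply the first inequality by $2\alpha_j\ge0$ and add the second. The identity $\alpha_j\nu_j=\alpha_j^2\|a_j\|^2$, which holds for either sign of $\nu_j$, then gives (20). □

The purpose of Step 1 is to make $\nu_j$ positive on average, whatever the subproblems return.

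**Lemma 3.** *Put $Q=\sigma^2+\varepsilon D$. At every iteration,*

$$\sum_j\pi_j\nu_j=\frac Q2,\qquad\sum_j\pi_j\|a_j\|^2\le\frac{\sigma^2}2,\qquad\max_j\nu_j\le Q+\sqrt5\,D\sigma.\tag{21}$$

**Proof of Lemma 3.** By (11) and (12),

$$\sum_j\pi_j\mu_j(z-z_j)=0,\qquad\sum_j\pi_j(1-\mu_j)y_j=\frac y2=\sum_j\pi_j\mu_j\,y.$$

The inner products in (17) therefore cancel on averaging, which proves the first relation.

The second follows from (11) and $\|a_j\|^2\le\mu_j\|d\|^2+(1-\mu_j)\|e\|^2$.

For the third, the vectors $z,z_j,y,y_j$ have norm at most $D$. Hence $\nu_j\le Q+2D\|d\|+D\|e\|\le Q+\sqrt5D\sigma$. □

## 3. The Convergence Rate Analysis of the Multiscale APP

By Lemma 2, scale $j$ yields a gap bound as soon as its score reaches $2D^2$. We now show that all $K$ scores reach this value within the number of iterations given in (10). It is essential that a scale with $\nu_j<0$ ignores the iteration, so that no score ever decreases.

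**Lemma 4.** *Under (10), $P_j^n\ge2D^2$ for every $j$.*

**Proof of Lemma 4.** Let $Z_k=\sum_j\exp(-\eta P_j^k)$, so that $Z_0=K$. At iteration $k$, put $\xi_j=\max\{\nu_j,0\}$ and $V=\sum_j\pi_j\xi_j$. Lemma 3 gives

$$V\ge Q/2,\qquad\sum_j\pi_j\xi_j^2\le V\,(Q+\sqrt5D\sigma).$$

The score of scale $j$ increases by $\xi_j^2/\|a_j\|^2$. From $1-\exp(-t)\ge t/(1+t)$ for $t\ge0$ and the Cauchy–Schwarz inequality,

$$1-\frac{Z_{k+1}}{Z_k}\ge\sum_j\pi_j\frac{\eta\xi_j^2}{\|a_j\|^2+\eta\xi_j^2}\ge\frac{\eta V^2}{\sum_j\pi_j\|a_j\|^2+\eta\sum_j\pi_j\xi_j^2}.\tag{22}$$

Since $Q\ge2\sigma\sqrt{\varepsilon D}$, the last denominator divided by $V^2$ is at most

$$\frac{\sigma^2}{2V^2}+\eta\,\frac{Q+\sqrt5D\sigma}{V}\le\frac{2\sigma^2}{Q^2}+2\eta\Big(1+\frac{\sqrt5D\sigma}{Q}\Big)\le\frac1{2\varepsilon D}+\eta T.\tag{23}$$

Write $\tau=2D^2\eta=\sqrt{mL/T}$. Combining (22) and (23), we obtain

$$Z_{k+1}\le\Big(1-\frac{\tau}{m+\tau T}\Big)Z_k.$$

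Because $\exp(-\eta P_j^n)\le Z_n$, it follows that

$$\eta P_j^n\ge\frac{n\tau}{m+\tau T}-L.\tag{24}$$

The choice of $\tau$ gives $(m+\tau T)(1+L/\tau)=(\sqrt m+\sqrt{TL})^2\le n$. So the right side of (24) is at least $\tau=2D^2\eta$. □

In particular, $\sum_k\omega_j^k>0$ for each $j$, and we may define

$$\tilde w_j=\frac{\sum_{k=0}^{n-1}\omega_j^kw^{k+1}}{\sum_{k=0}^{n-1}\omega_j^k}\in W,\qquad r_j=\|e(\tilde u_j)\|.\tag{25}$$

**Lemma 5.** *For every $j$ and every $u\in\Omega$ with $\|s(u)\|\le D$,*

$$\mathcal G\big(\tilde w_j,(u,0)\big)\le\rho_j(\varepsilon-r_j).\tag{26}$$

**Proof of Lemma 5.** Let $\|\lambda\|\le\rho_j$ and sum (20) over $k$. Since $p_j^0=0$ and $\|v\|^2\le2D^2$, Lemma 4 gives

$$2\sum_k\omega_j^k\big(\mathcal G(w^{k+1},w)-\varepsilon\rho_j\big)\le2D^2-P_j^n\le0.$$

By convexity, $\mathcal G(\tilde w_j,w)\le\varepsilon\rho_j$. By (6), the left side equals $\mathcal G(\tilde w_j,(u,0))-\langle\lambda,e(\tilde u_j)\rangle$. Maximizing over $\|\lambda\|\le\rho_j$ proves (26). □

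It remains to merge the $K$ averages into one point. The **output** $\tilde w=(\tilde u,\tilde\lambda)$ is defined as follows.

- (a) If $r_1\le\varepsilon$, set $\tilde w=\tilde w_1$.
- (b) If the first index $J$ with $r_J\le\varepsilon$ satisfies $J>1$, put $h=r_{J-1}-\varepsilon>0$ and $h'=q(\varepsilon-r_J)\ge0$. Set $\tilde w=(h'\tilde w_{J-1}+h\tilde w_J)/(h+h')$.
- (c) If $r_j>\varepsilon$ for all $j$, set $\tilde w=\tilde w_K$.

**Theorem 1.** *Suppose that the subproblems are solvable and that (10) holds. The point $\tilde w\in W$ returned by the multiscale APP satisfies*

$$\theta(\tilde u)-\theta(u)+(\tilde w-w)^TF(w)\le\varepsilon\,(\rho_1+q\|\lambda\|)\tag{27}$$

*for all $w\in W$ with $\|s(u)\|\le D$ and $\|\lambda\|\le\rho_K$.*

**Proof of Theorem 1.** After an early stop the claim follows from Lemma 1. Otherwise we use

$$\mathcal G(\tilde w,w)\le\mathcal G(\tilde w,(u,0))+\|\lambda\|\,\|e(\tilde u)\|.\tag{28}$$

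In case (a), Lemma 5 gives $\mathcal G(\tilde w,(u,0))\le\varepsilon\rho_1$, and $\|e(\tilde u)\|\le\varepsilon$.

In case (b), convexity, Lemma 5 and $\rho_J=q\rho_{J-1}$ give

$$\mathcal G(\tilde w,(u,0))\le\frac{-h'\rho_{J-1}h+h\rho_Jh'/q}{h+h'}=0.$$

Moreover,

$$\|e(\tilde u)\|\le\frac{h'(\varepsilon+h)+h(\varepsilon-h'/q)}{h+h'}\le\varepsilon+\Big(1-\frac1q\Big)h'\le q\varepsilon.$$

In case (c), the right side of (28) is at most $\rho_K(\varepsilon-r_K)+\|\lambda\|r_K$. This is at most $\varepsilon\|\lambda\|$, because $r_K>\varepsilon$ and $\|\lambda\|\le\rho_K$. □

To pass from the gap to problem (1), let $\bar u$ be a feasible point, for example a solution. Consider the condition

$$\theta(u)\ge\theta(\bar u)-\Delta-\Lambda\|e(u)\|\qquad\forall u\in\Omega,\tag{29}$$

with constants $\Delta,\Lambda\ge0$. It holds whenever the dual function $\psi(\lambda)=\inf_\Omega\{\theta(u)-\langle\lambda,e(u)\rangle\}$ is finite at some $\lambda$: take $\Lambda=\|\lambda\|$ and $\Delta=\theta(\bar u)-\psi(\lambda)$. For compact $\Omega$ one may take $\Lambda=0$. Under the assumption of [3] that the VI has a solution $(\bar u,\lambda^*)$, one may take $\Delta=0$ and $\Lambda=\|\lambda^*\|$.

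**Theorem 2.** *In the setting of Theorem 1, let $\bar u$ be feasible for (1), with $\|s(\bar u)\|\le D$. Suppose that (29) holds and that*

$$(q-1)\varepsilon\rho_K\ge\Delta+q\varepsilon\Lambda.\tag{30}$$

*Then*

$$\theta(\tilde u)\le\theta(\bar u)+\varepsilon\rho_1,\qquad\|A\tilde x_1+B\tilde x_2-b\|\le q\varepsilon.\tag{31}$$

*In particular, given $\delta>0$, take*

$$q=2,\qquad\rho_1=\frac\delta\varepsilon,\qquad K=2+\Big\lceil\log_2\Big(1+\frac{\Delta+2\varepsilon\Lambda}{\delta}\Big)\Big\rceil.$$

*Then cost at most $\theta(\bar u)+\delta$ and violation at most $2\varepsilon$ are obtained with*

$$n\le\frac{3D}{\varepsilon}+5\ln^2K+4\ln K+1\tag{32}$$

*iterations.*

**Proof of Theorem 2.** Taking $w=(\bar u,0)$ in (27) gives the cost estimate. The violation estimate has already been proved for an early stop and for cases (a) and (b).

In case (c), Lemma 5 and (29) give

$$\rho_K(r_K-\varepsilon)\le\theta(\bar u)-\theta(\tilde u)\le\Delta+\Lambda r_K.$$

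Together with (30), this yields

$$(\rho_K-\Lambda)r_K\le\varepsilon\rho_K+\Delta\le q\varepsilon(\rho_K-\Lambda).$$

Condition (30) and $\rho_K>0$ imply $\rho_K>\Lambda$, so $r_K\le q\varepsilon$.

The particular parameters satisfy (30), since $\varepsilon\rho_K=2^{K-1}\delta$. Finally,

$$(\sqrt m+\sqrt{TL})^2\le2m+4L+2L\sqrt{5m}\le3m+5L^2+4L,$$

so the least integer $n$ allowed by (10) satisfies (32). □

The grid can be made so wide that no estimate of $\Delta$ or $\Lambda$ is needed, and so fine that the leading constant is $1$.

**Corollary 1.** *Suppose that the subproblems are solvable, and fix $D>0$. For each sufficiently large $n$, run $n$ iterations with*

$$q=2^{1/n},\qquad K=2n^2+1,\qquad\rho_1=2^{-n},$$

*and with $\varepsilon$ chosen to give equality in (10). Then the output satisfies (8), where $o(1)$ depends only on $n$.*

*Suppose in addition that the dual function is finite at some point and that $\bar u$ is feasible with $\|s(\bar u)\|\le D$. Then, for all sufficiently large $n$,*

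$$\theta(\tilde u)-\theta(\bar u)\le(1+o(1))\frac{D}{n\,2^n},\qquad\|A\tilde x_1+B\tilde x_2-b\|\le(1+o(1))\frac Dn.\tag{33}$$

**Proof of Corollary 1.** As $m$ runs over $(0,\infty)$, the expression $(\sqrt m+\sqrt{TL})^2$ increases continuously from $2L$ to infinity. Since $L=O(\log n)$, it equals $n$ for a unique $m$ when $n$ is large.

From $m\le n$ we get $TL=O(\sqrt n\log n)=o(n)$. Thus $m/n\to1$ and $\varepsilon=(1+o(1))D/n$. Also $q\to1$ and $\rho_K=2^n$, so Theorem 1 gives (8).

The left side of (30) is at least $(\ln2)D\,2^n/n^2$, while the right side stays bounded. Theorem 2 therefore applies for large $n$ and gives (33). □

The cost estimates above are one-sided, since a slightly infeasible point may cost less than the optimum. If the VI has a solution $(\bar u,\lambda^*)$ with $\|s(\bar u)\|\le D$, then (29) and (33) also give

$$|\theta(\tilde u)-\theta(\bar u)|\le(1+o(1))\frac{D(\|\lambda^*\|+2^{-n})}{n}.$$

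This has the same order as (7) with $c$ tuned to $\|\lambda^*\|/D$, but it uses no knowledge of $\lambda^*$.

## 4. Comparison and Application to Economic Dispatch

We first show that the fixed-penalty scheme does not have the rate (33), so a change of the iteration is necessary.

**Proposition 1.** *Let $0<\kappa<1$. There is an instance of (1) with $r=1$, linear costs and compact sets that has the following property. For every $c>0$ and $\beta>2c$, the average of the first $n$ iterates of (2)–(4), started at zero, violates the constraint by at least $\gamma n^{-1/(2-\kappa)}$, where $\gamma>0$ is independent of $n$.*

**Proof of Proposition 1.** Take

$$x_1=(t,t'),\quad\Omega_1=\{0\le t\le1,\ 0\le t'\le t^\kappa\},\quad f(x_1)=-t'/\kappa,\quad Ax_1=t,$$

together with $\Omega_2=\{0\}$, $g=0$, $B=1$ and $b=0$. The origin is the only feasible point. Put $Y_k=t^1+\dots+t^k$, where superscripts are iteration indices. Then $\lambda^k=-cY_k$.

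The minimizer in (2) has $t'=t^\kappa$. It also has $t>0$, because $-t^\kappa/\kappa$ has slope $-\infty$ at zero. So for $k<n$, either $t^{k+1}=1$ or

$$(t^{k+1})^{\kappa-1}=\beta t^{k+1}-(\beta-c)t^k+cY_k\le\beta+cY_n.$$

In both cases $t^{k+1}\ge(1+\beta+cY_n)^{-1/(1-\kappa)}$. Summing gives

$$Y_n(1+\beta+cY_n)^{1/(1-\kappa)}\ge n.$$

Since $Y_n\ge Y_1>0$, it follows that $Y_n\ge\gamma n^{(1-\kappa)/(2-\kappa)}$. The violation of the average is $Y_n/n$. □

The exponent approaches $1/2$ as $\kappa\downarrow0$, whereas Corollary 1 gives exponent $1$ on each of these instances.

Next, the term $D/\varepsilon$ in (32) has the optimal order. Woodworth and Srebro [19, Theorem 1] consider deterministic methods that access convex $G$-Lipschitz functions on a ball of radius $R$ through values, subgradients and proximal maps. For two functions, sufficiently high dimension and $\varepsilon'<GR/12$, they prove that minimizing the average to accuracy $\varepsilon'$ takes $\Omega(GR/\varepsilon')$ calls in the worst case.

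Write their problem as (1) with $A=I$, $B=-I$, $b=0$, $u^0=0$ and $D=2R$. Then (13) and (14) are proximal evaluations. If a point has cost excess $G\varepsilon$ and violation $2\varepsilon$, its first block minimizes $f+g$ to accuracy $3G\varepsilon$. Hence every such method needs $\Omega(D/\varepsilon)$ iterations for the conclusion of Theorem 2.

Finally, in economic dispatch the radius $D$ can be read from the tie-line limits. In the two-area system of [3], the coupling constraint is $P_{b1}=P_{b2}$, with $|P_{b1}|,|P_{b2}|\le800$. A reference point with zero interchange gives $s(u)=P_{b1}+P_{b2}$, so $D=1600$ is valid.

For any number of areas, let $x_1$ collect all local variables, with each area holding its own copy of the flow on each of its tie lines. Let $x_2$ be the vector of agreed flows, subject to limits $|x_{2,\ell}|\le C_\ell$, and let $g=0$. The coupling constraints equate each copy with the agreed flow. Then (13) splits by area, and (14) is a clipping operation on each line. With a zero reference point, every feasible dispatch satisfies

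$$\|s(u)\|\le D=2\sqrt2\,\Big(\sum_\ell C_\ell^2\Big)^{1/2}.$$

If the problem is feasible and the local sets are compact and convex, Theorem 2 applies with $\Lambda=0$ and with $\Delta$ any bound on the range of the total cost. No constraint qualification is needed. Marginal prices do not enter the iteration bound, and the cost curves enter only through $\log\log(\Delta/\delta)$. These are worst-case guarantees for exactly solved subproblems, and we report no numerical experiments.

## 5. Conclusions

Given a bound $D$ on the coupling variables, the multiscale APP asymptotically attains the value that the ergodic bound (7) takes at radius $D$ with its best penalty, simultaneously for all multiplier sizes between $2^{-n}$ and $2^n$. As a consequence, the constraint violation is $O(D/n)$ and the cost excess is exponentially small whenever the dual function is finite somewhere, even if no multiplier exists. The results concern a weighted average of the iterates, with the tolerance or the horizon fixed in advance. We have not determined whether the additive term $\ln^2K$ in (32) can be reduced.
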